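# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR ITERATIVE CONDITIONAL ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative conditional estimation (ICE) estimates a parameter from incomplete data by repeatedly conditioning a complete-data estimator on the observations. For i.i.d. data, a theorem of Pieczynski asserts that ICE converges in probability when the number of iterations grows suitably with the sample size. It assumes uniform convergence of a deterministic iteration, continuity of the iterated map, and a variance bound. We show by a counterexample that the theorem is false as printed. We then obtain its full conclusion, uniformly in the parameter, from one short induction. The three hypotheses suffice unchanged if each iteration uses a fresh block of data, or if the iterates are rounded to a slowly refined grid. For unmodified ICE, it suffices to move a supremum inside the expectation in the continuity hypothesis. This stronger hypothesis holds for a mixture proportion, and for Gaussian mixture means ranging over a bounded set.

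*Index Terms*—Iterative conditional estimation, incomplete data, consistency, sample reuse, mixture estimation

## 1. INTRODUCTION

ICE was introduced in [5] for unsupervised image segmentation. A general convergence theorem for i.i.d. data is stated in [6]; see also the note [7]. All our comments refer to the wording of [6]. The proof given there constructs a chain of balls backwards along a deterministic sequence, assigns a failure probability to each ball, and multiplies the resulting bounds using a Markov property.

That Markov property is not available, because ICE uses the same sample at every iteration. The gap cannot be filled: Section 3 gives a model satisfying every hypothesis of [6] in which ICE tends to infinity. **We therefore do not prove the theorem as printed, which is false. We prove a corrected theorem with the full conclusion.** It covers, under exactly the hypotheses of [6], the Markovian scheme that the original argument requires and a rounded scheme that reuses the whole sample. It covers unmodified ICE under a stronger continuity hypothesis. The proof, in Section 2, replaces the chain of balls with one scalar recursion and uses only elementary moment inequalities.

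## 2. CONVERGENCE OF ICE

Let the pairs $(X_i,Y_i)$ be i.i.d. under $P_\theta$, where $\theta\in\Theta\subset\mathbb R^m$. Only $Y^n=(Y_1,\dots,Y_n)$ is observed. Let $\hat\theta_1=\hat\theta(X_1,Y_1)$ be an unbiased estimator with finite variance, and put

$$\psi(t,y)=E_t[\hat\theta_1\mid Y_1=y],\qquad \varphi(\theta,t)=E_\theta[\psi(t,Y_1)],\qquad \varphi_n(t)=\frac1n\sum_{i=1}^n\psi(t,Y_i).$$

Fix $\theta^0\in\Theta$. The ICE sequence based on the average of the $\hat\theta(X_i,Y_i)$, and its deterministic counterpart, both start at $\theta^0$ and satisfy

$$\tilde\theta_n^{q+1}=\varphi_n(\tilde\theta_n^q),\qquad \theta^{q+1}=\varphi(\theta,\theta^q).$$

As in the proof in [6], conditional expectations are computed exactly. For the iterations to make sense, $\psi$ is taken to be jointly measurable and all updates are assumed to lie in $\Theta$.

For $q\ge1$, let $B_q(\delta)=\{t\in\Theta:\|t-\theta^q\|\le\delta\}$. The hypotheses of [6] are the following.

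(i) $\sup_\theta\|\theta^q-\theta\|\to0$ as $q\to\infty$.

(ii) For each $q\ge1$, as $\delta\to0$,
$$\omega_q(\delta):=\sup_\theta\ \sup_{t\in B_q(\delta)}\|\varphi(\theta,t)-\varphi(\theta,\theta^q)\|\to0 .$$

(iii) There is a matrix $M$ with $\operatorname{Var}_\theta[\psi(t,Y_1)]\le M$ for all $\theta,t\in\Theta$.

The claim of [6] is that under (i)–(iii), $\tilde\theta_n^{q(n)}$ converges in probability for some $q(n)\to\infty$.

With $\sigma^2=\operatorname{tr}M$, hypothesis (iii) gives

$$E_\theta\|\varphi_n(t)-\varphi(\theta,t)\|^2\le\sigma^2/n\qquad\text{for every nonrandom }t. \tag{1}$$

The faulty step in [6] is the use of this bound at $t=\tilde\theta_n^q$, which depends on the sample. One remedy is to take the norm and the supremum over $t$ in (ii) before the expectation (an outer expectation, if need be):

(ii\*) For each $q\ge1$, as $\delta\to0$,
$$\omega_q^*(\delta):=\sup_\theta E_\theta\Big[\sup_{t\in B_q(\delta)}\|\psi(t,Y_1)-\psi(\theta^q,Y_1)\|\Big]\to0 .$$

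Two other remedies leave (ii) as it is. For one of them, partition $\mathbb R^m$ into half-open cubes of side $s_n$, where $s_n\to0$ and $ns_n^m\to\infty$. Fix a point of $\Theta$ in each cube that meets $\Theta$, and let $\pi_n$ send the cube to that point.

### Theorem

*Assume (i) and (iii), set $T_n^0=\theta^0$, and suppose that one of the following holds.*

*(a) Fresh blocks: (ii) holds and $T_n^{q+1}=\frac1b\sum_{i=qb+1}^{(q+1)b}\psi(T_n^q,Y_i)$, where $b=\lfloor\sqrt n\rfloor$.*

*(b) Rounded ICE: (ii) holds and $T_n^{q+1}=\pi_n(\varphi_n(T_n^q))$.*

*(c) Unmodified ICE: (ii\*) holds and $T_n^{q+1}=\varphi_n(T_n^q)$, so that $T_n^q=\tilde\theta_n^q$.*

*Then there are integers $q(n)\to\infty$, independent of $\theta$, such that $T_n^{q(n)}$ is a function of $Y^n$ and*

$$\sup_\theta P_\theta\big[\|T_n^{q(n)}-\theta\|>\varepsilon\big]\to0\qquad\text{for every }\varepsilon>0 .$$

**Proof.** In case (c), write $\omega_q$ for $\omega_q^*$. Put $B_0(\delta)=\{\theta^0\}$, so that $\omega_0=0$. Fix $q\ge0$ and $0<\delta\le1$, and let $A$ be the event $T_n^q\in B_q(\delta)$. We first check that

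$$E_\theta\big[1_A\|T_n^{q+1}-\theta^{q+1}\|\big]\le\omega_q(\delta)+r_n, \tag{2}$$

where $r_n\to0$ does not depend on $\theta$.

(a) On $A$, the point $\varphi(\theta,T_n^q)$ is within $\omega_q(\delta)$ of $\theta^{q+1}$. The new block is independent of $T_n^q$, so (1) applies conditionally on $T_n^q$, with $b$ in place of $n$. Take $r_n=\sigma/\sqrt b$.

(b) Again, on $A$ the point $\varphi(\theta,T_n^q)$ is within $\omega_q(\delta)$ of $\theta^{q+1}$. Moreover, $T_n^q$ is then one of at most $N=(2+2/s_n)^m$ nonrandom points. Summing (1) over them gives $E_\theta[1_A\|\varphi_n(T_n^q)-\varphi(\theta,T_n^q)\|^2]\le N\sigma^2/n$. Allowing for the rounding, take $r_n=\sigma\sqrt{N/n}+s_n\sqrt m$.

(c) By (ii\*), applied to each term of the average, $E_\theta[1_A\|\varphi_n(T_n^q)-\varphi_n(\theta^q)\|]\le\omega_q(\delta)$. Apply (1) at the nonrandom point $\theta^q$ and take $r_n=\sigma/\sqrt n$.

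Now let $D_n(q)=\sup_\theta E_\theta[\min(1,\|T_n^q-\theta^q\|)]$. Markov's inequality gives $P_\theta[A^c]\le D_n(q)/\delta$, so (2) yields

$$D_n(q+1)\le\omega_q(\delta)+r_n+D_n(q)/\delta. \tag{3}$$

We have $D_n(0)=0$. Letting $n\to\infty$ and then $\delta\to0$ in (3) shows, by induction, that $D_n(q)\to0$ for every $q$.

Let $q(n)$ be the largest integer $q\le\sqrt n$ with $qD_n(q)\le1$. The value $q=1$ always qualifies, and each fixed $q$ qualifies for all large $n$. Hence $q(n)\to\infty$, and (i) gives

$$\sup_\theta E_\theta\big[\min(1,\|T_n^{q(n)}-\theta\|)\big]\le\frac1{q(n)}+\sup_\theta\|\theta^{q(n)}-\theta\|\to0 .$$

Markov's inequality gives the stated convergence. In case (a), only $q(n)b\le n$ observations are used. ∎

We add two remarks. First, the same proof works if the true parameter $\theta$ is restricted to a subset $\Theta_0\subset\Theta$ in both the hypotheses and the conclusion.

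Second, the printed statement of [6] is true when $Y_1$ takes values in a finite set, say of size $L$. Let $p_y$ be the probabilities of these values and $\hat p_y$ their empirical frequencies. Almost surely, for all $t$ at once, the Cauchy–Schwarz inequality gives

$$\|\varphi_n(t)-\varphi(\theta,t)\|^2=\Big\|\sum_{p_y>0}(\hat p_y-p_y)\big(\psi(t,y)-\varphi(\theta,t)\big)\Big\|^2\le\sigma^2\sum_{p_y>0}\frac{(\hat p_y-p_y)^2}{p_y}.$$

The right side has mean at most $\sigma^2L/n$. So (ii) gives (2) for unmodified ICE with $r_n=\sigma\sqrt{L/n}$, and the rest of the proof applies.

## 3. A DIVERGENT ICE SEQUENCE

In the following model, each iterate records the largest value of one coordinate of the observations. The next iteration then gives that value an enormous weight. Every possible observation has positive probability, so the example does not depend on a choice of versions of the conditional expectations.

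### Proposition 1

*There are a model with $\Theta=\mathbb R$ and countably valued observations, and an unbiased estimator $\hat\theta_1$ with bounded variance, such that (i)–(iii) hold for every $\theta^0$ and yet, for all $\theta$ and $\theta^0$,*

$$\inf_{q\ge2}\tilde\theta_n^q\to+\infty\quad\text{in }P_\theta\text{-probability}.$$

*In particular, no choice of $q(n)\to\infty$ makes $\tilde\theta_n^{q(n)}$ converge in probability to a finite limit.*

**Proof.** *The model.* Let $G$, $W$, $V$ be independent, with $G$ standard Gaussian, $W$ uniform on $[0,1)$, and

$$P[V=k]=p_k=k^{-1/2}-(k+1)^{-1/2}\le k^{-3/2},\qquad k=1,2,\dots$$

Put $U=\lfloor\theta+G+W\rfloor$ and $Y_1=(U,V)$. Since $E\lfloor x+W\rfloor=x$ and $|U-\theta-G|\le1$, the integer $U$ has mean $\theta$ and variance at most $4$. Let

$$\xi_k(v)=\frac{1_{[v=k]}-p_k}{\sqrt{p_k}},\qquad c=E[e^{-V}].$$

The values of $\xi_k$ are algebraic numbers, and $\xi_k(V)$ has mean $0$ and variance at most $1$.

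Since $e$ is transcendental, a real number has at most one expression as a polynomial in $e^{-1}$ with real algebraic coefficients. If $t+c$ is such a polynomial, of degree $k\ge1$, put $d(t)=k$. Otherwise put $d(t)=1$. The function $d$ is constant outside a countable set, so it is Borel. Define

$$\psi(t,(u,v))=u+e^{-v}-c+\xi_{d(t)}(v).$$

Under $P_\theta$, let $X_1$ given $Y_1=y$ be Gaussian with mean $\psi(\theta,y)$ and variance $1$. Take $\hat\theta_1=X_1$, so that $E_t[\hat\theta_1\mid Y_1=y]=\psi(t,y)$.

*The hypotheses.* For all $\theta$ and $t$,

$$\varphi(\theta,t)=\theta,\qquad \operatorname{Var}_\theta[\psi(t,Y_1)]\le4+(1+1)^2=8 .$$

Thus $\hat\theta_1$ is unbiased with variance at most $9$, and (iii) holds. Hypothesis (i) holds because $\theta^q=\theta$ for $q\ge1$. Hypothesis (ii) holds because $\varphi(\theta,\cdot)$ is constant.

*Divergence.* Write $Y_i=(U_i,V_i)$. Let $\bar U_n$ be the mean of $U_1,\dots,U_n$, and let $K_n=\max_{i\le n}V_i$. For every $t$,

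$$\varphi_n(t)+c=\Big[\bar U_n+\frac1n\sum_{i=1}^n\xi_{d(t)}(V_i)\Big]+\frac1n\sum_{i=1}^ne^{-V_i}. \tag{4}$$

The bracket is algebraic, so the right side is a polynomial in $e^{-1}$ of degree $K_n$. Therefore $d(\tilde\theta_n^q)=K_n$ for every $q\ge1$. At least one $V_i$ equals $K_n$, so (4) gives, for every $q\ge2$,

$$\tilde\theta_n^q\ \ge\ \bar U_n-c+\frac1{n\sqrt{p_{K_n}}}-\sqrt{p_{K_n}}\ \ge\ \bar U_n-2+\frac{K_n^{3/4}}n .$$

For $x\ge1$ we have $P[V>x]\ge(2x)^{-1/2}$, and hence

$$P[K_n\le n^{3/2}]\le\exp(-n^{1/4}/\sqrt2)\to0 .$$

So, with probability tending to one, $\inf_{q\ge2}\tilde\theta_n^q\ge\bar U_n-2+n^{1/8}$. Since $\bar U_n\to\theta$ in probability, the result follows. ∎

The model depends very irregularly on its parameter. Hypothesis (ii) does not exclude this, because it constrains only the mean of $\psi(t,Y_1)$.

## 4. MIXTURE ESTIMATION

We now verify (ii\*) in the two examples of [6].

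Consider first the density $f_\theta=\theta f+(1-\theta)g$, with $\theta\in\Theta=[0,1]$ and with known densities $f,g$ that are not almost everywhere equal. Let $\hat\theta_1$ be the indicator of the first class. On $\{f+g>0\}$, we have $\psi(t,y)=tf(y)/f_t(y)$ for $0<t<1$, and we extend $\psi$ by continuity to $t=0$ and $t=1$.

### Proposition 2

*In this model, for every $\theta^0\in(0,1)$, hypotheses (i), (ii\*) and (iii) hold. The theorem therefore applies to unmodified ICE.*

**Proof.** Hypothesis (iii) follows from $0\le\psi\le1$. Let $w(\delta,y)\le1$ be the modulus of continuity of $\psi(\cdot,y)$ on $[0,1]$. By dominated convergence, $\omega_q^*(\delta)\le\int w(\delta,y)(f+g)\,dy\to0$, which is (ii\*).

For (i), we use the following identity, as in [6]. It comes from $\varphi(t,t)=t$ and $f_\theta-f_t=(\theta-t)(f-g)$:

$$\varphi(\theta,t)-\theta=(1-h(t))(t-\theta),\qquad h(t)=\int\psi(t,y)(f-g)\,dy\le1 .$$

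For $0<t<1$ we have $\psi-t=t(1-t)(f-g)/f_t$, so the Cauchy–Schwarz inequality gives

$$h(t)=t(1-t)\int\frac{(f-g)^2}{f_t}\,dy\ge t(1-t)\|f-g\|_1^2 .$$

By continuity, $0\le h\le1$ on $[0,1]$. Thus $\theta^q$ moves monotonically from $\theta^0$ towards $\theta$.

Fix $0<\varepsilon\le\min(\theta^0,1-\theta^0)$. While $|\theta^q-\theta|\ge\varepsilon$, the point $\theta^q$ lies in $[\varepsilon,1-\varepsilon]$, so the next step multiplies the distance by at most $\kappa=1-\varepsilon(1-\varepsilon)\|f-g\|_1^2<1$. Hence $|\theta^q-\theta|\le\max(\varepsilon,\kappa^q)$ for all $\theta$, which gives (i). ∎

The second example is a univariate Gaussian mixture with known weights $\alpha_j>0$, known variances, and unknown means $\theta_j/\alpha_j$, where $\theta\in\Theta=\mathbb R^k$. Here $\psi_j(t,y)=y\,P_t[X_1=j\mid Y_1=y]$. Let the true parameter range over a bounded set $\Theta_0$.

Since $\|\psi(t,y)\|\le|y|$, hypothesis (iii) holds and the $\theta^q$ are uniformly bounded. For $t$ in a bounded set, the derivatives in $t$ of the posterior probabilities are $O(1+|y|)$. So $\psi(\cdot,y)$ is Lipschitz there with constant $O(1+y^2)$, and $\omega_q^*(\delta)=O(\delta)$. The theorem thus applies to unmodified ICE on any bounded $\Theta_0$ on which (i) holds. We do not re-examine (i) for this model.

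## 5. ICE AND EM

ICE and the EM algorithm coincide in certain exponential models [2], and the closest earlier arguments, apart from [6], concern EM. Balakrishnan, Wainwright and Yu [1, Theorem 2] distinguish between sample splitting, for which a pointwise deviation bound suffices, and sample reuse, for which they require a uniform one. Our cases (a) and (c) follow this distinction. They assume that the deterministic map is a contraction and obtain rates, whereas we assume no contraction and obtain no rate. Xu, Hsu and Maleki [8, Theorem 6] prove, for two Gaussian components, that each fixed sample iterate converges to its deterministic counterpart. This is the analogue of our statement $D_n(q)\to0$.

The plan of following the deterministic sequence for finitely many steps, and then letting their number grow slowly, is that of [6]. Hypothesis (ii\*) is a version of the classical local domination condition for averages evaluated at an estimated parameter [4, Lemma 4.3]. The counting in case (b) is the description-length argument of adaptive data analysis [3]. The idea that an exact average can encode the sample, so that the next query overfits, is folklore in that field. Proposition 1 realizes it within a single ICE model. We know of no earlier counterexample to the theorem of [6].

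## 6. CONCLUSION

For i.i.d. data, hypotheses (i)–(iii) alone do not make ICE converge. They do give uniform convergence in probability, for a suitable $q(n)\to\infty$, if the data are split into fresh blocks, if the iterates are suitably rounded, or if the observation space is finite. For unmodified ICE on a general observation space, replacing (ii) by (ii\*) is enough. In every case, the proof comes down to the recursion (3).
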